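# Sharp Coverage Bounds for the Pooled Bootstrap in Structural Periodic Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

While a periodic vector autoregression (PVAR) yields only one residual per year in each of its $S$ seasons, a bootstrap can pool the seasons by standardizing the residuals and resampling blocks from the whole sample. Dzikowski & Jentsch (2024) state that this pooled bootstrap is consistent and use it for structural inference. We show that it is inconsistent, already for a Gaussian model with two seasons, and determine how much of the statement can be retained. Under their mixing and moment assumptions, and for growing blocks of negligible relative length, the bootstrap distribution is asymptotically normal with a random center and a seasonally averaged covariance matrix. For unrestricted PVARs with i.i.d. shocks, it is consistent for the coefficients if and only if the standardized process follows a time-invariant VAR. For i.i.d. shocks, free intercepts, arbitrary linear restrictions on the slopes and the symmetric or Cholesky standardization, the worst-case asymptotic coverage of percentile intervals for impulse responses is exactly
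$$\mathbb P\Big(|\mathcal N(0,1)|\le \frac{z}{\sqrt{\max\{S,\tau(\kappa)\}}}\Big),\qquad \tau(\kappa)=\frac14+\Big(1+\frac{\kappa-1}{4\sqrt\kappa}\Big)^2 .$$
Here $z$ is the nominal critical value and $\kappa$ bounds the joint condition number of the seasonal covariance matrices. Recentering removes the term $\tau(\kappa)$. No standardization based on the reduced form alone removes the term $S$.

## 1 Introduction

Seasonal macroeconomic samples are short when measured in years. A bootstrap that keeps every residual in its own season therefore has few blocks to choose from. A natural alternative is to divide out the seasonal covariance matrices, resample blocks regardless of season, and restore the covariances afterwards. We call this the *pooled bootstrap*.

To see what can go wrong, take quarterly Gaussian white noise with standard deviations $(1,1,1,0.05)$, and fit an AR(1) with seasonal intercepts and a common slope. The model is correctly specified and the shocks are independent. Nevertheless, with growing blocks, the pooled 90% percentile interval for the slope has asymptotic coverage 51%, and Hall's interval has 30%. The estimation error leaves a large autocorrelation in the standardized residuals of the quiet quarter. Pooling carries this autocorrelation into the other quarters, where the estimator reads it as dynamics.

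The moving block bootstrap of Künsch (1989) was justified for residuals of VARs with dependent errors by Brüggemann, Jentsch & Trenkler (2016). For periodic data, Dudek et al. (2014) proposed blocks that preserve the season, and Ciołek & Potorski (2017) studied residual and wild bootstraps for periodic autoregressions. Dzikowski & Jentsch (2024), henceforth DJ, developed structural PVARs with linear restrictions across seasons. Their Theorem 5.1 and Corollary 5.1 assert consistency of both a season-preserving scheme and the pooled scheme, which they call the non-seasonal variant. The pooled scheme produces the confidence intervals in their application and simulations.

In this paper, we derive the limit of the pooled bootstrap and find two sources of error: a random displacement of its center, and an averaging of fourth moments over the seasons. We characterize when the first is absent. Our main result gives the exact worst-case coverage under i.i.d. shocks, together with examples that attain or approach it. For monthly data, the guarantee for a 90% interval cannot exceed 36.5%. Without a bound on seasonal heteroscedasticity there is no positive guarantee at all. These results refute the two statements of DJ for the pooled scheme. They do not concern the season-preserving scheme.

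Several ideas are borrowed. That residual autocovariances are a projection of innovation autocovariances goes back to Box & Pierce (1970); see McLeod (1994) for periodic models. Hall & Horowitz (1996) recenter the bootstrap when sample moment conditions do not vanish, and Street & Sykulski (2026) need a related correction in a Granger causality test. For GMM estimators, omitting the recentering is harmless to first order (Hahn 1996). Here it is not, because pooling mixes the moments that the estimator ignores with those that it uses. Cavaliere & Georgiev (2020) show that a random bootstrap limit need not invalidate inference, which is why we compute coverage itself. Finally, the Kantorovich inequality is the classical tool for bounding the inefficiency of least squares (Bloomfield & Watson 1975). To our knowledge, the limit and the coverage bounds below are new.

Section 2 sets out the model and the bootstrap. Section 3 gives the limit theory and the range of validity. Section 4 contains the coverage bounds and the examples, and Section 5 concludes. The appendix holds the proofs.

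## 2 Periodic Vector Autoregressions and the Pooled Bootstrap

### 2.1 Model and Estimation

We observe $T=SN$ values, with $S\ge2$ fixed, and $p\ge 1$ pre-sample values of the $m$-dimensional process
$$y_t=B(t)X_t+\epsilon_t,\qquad \epsilon_t=H_0(t)w_t,\qquad X_t=(1,y_{t-1}',\dots,y_{t-p}')',$$
where $B(s)=(\nu(s),A_1(s),\dots,A_p(s))$. All seasonal quantities have period $S$, and $t\equiv s$ means that date $t$ falls in season $s$.

The vector $\beta=vec\{B(1),\dots,B(S)\}$ obeys known restrictions $\beta=R\gamma+r$, and $\mathcal R$ denotes the range of $R$. Let $\Sigma(s)=H_0(s)H_0(s)'$, let $\sigma$ stack the vectors $vech\{\Sigma(s)\}$, and put $\theta=(\beta',\sigma')'$.

**Assumption 2.1** (Periodic Weak White Noise).

(i) The PVAR is stable, satisfies the restrictions, and $\{y_t\}$ is its causal periodically stationary solution.

(ii) Each $H_0(s)$ is non-singular, and $\{w_t\}$ is strictly stationary white noise with covariance matrix $I_m$.

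(iii) For some $\delta>0$, we have $\mathbb E|w_t|^{8+2\delta}<\infty$, and the $\alpha$-mixing coefficients of $\{w_t\}$ satisfy $\sum_h h^6\alpha(h)^{\delta/(14+\delta)}<\infty$.

These are the conditions of Theorem 5.1 in DJ. We speak of *strong white noise* if, in addition, the $w_t$ are i.i.d.

The estimator $\widehat\beta$ minimizes $\sum_t|y_t-B(t)X_t|^2$ under the restrictions, and its residuals are $\widehat\epsilon_t$. We put $\widehat\Sigma(s)=N^{-1}\sum_{t\equiv s}\widehat\epsilon_t\widehat\epsilon_t'$. A degrees-of-freedom correction changes nothing below.

### 2.2 Bootstrap Scheme

A *standardization rule* is a collection of matrices $F(s)$ with $F(s)F(s)'=\Sigma(s)$ that are continuously differentiable functions of $\theta$. Examples are the symmetric root, the Cholesky factor and a smoothly identified impact matrix. Let $\widehat F(s)$ be the value at $\widehat\theta$.

For a block length $b$, put $l=\lceil T/b\rceil$ and $n_b=T-b+1$. The pooled bootstrap has three steps.

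1. Compute $\widehat u_t=\widehat F(t)^{-1}\widehat\epsilon_t$ for $t=1,\dots,T$.
2. Draw independent starting points $U_1,\dots,U_l$ uniformly from $\{1,\dots,n_b\}$. Concatenate the blocks $(\widehat u_{U_i},\dots,\widehat u_{U_i+b-1})$ and call the first $T$ values $u_1^*,\dots,u_T^*$.
3. Starting from the observed pre-sample, generate $y_t^*=\widehat B(t)X_t^*+\widehat F(t)u_t^*$. Compute $\widehat\theta^*$ under the same restrictions.

We say that *blocks grow* if $b\to\infty$ and $b/N\to0$. This includes all block lengths in Theorem 5.1 of DJ.

Let $g(\theta)$ be a continuously differentiable scalar, such as an impulse response. Write $\widehat g=g(\widehat\theta)$, and let $q^*_\alpha$ be the bootstrap $\alpha$-quantile of $g(\widehat\theta^*)$. We consider three intervals of nominal level $1-\alpha$:

- the *percentile* interval $[q^*_{\alpha/2},\,q^*_{1-\alpha/2}]$, used by DJ;
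- *Hall's* interval $[2\widehat g-q^*_{1-\alpha/2},\,2\widehat g-q^*_{\alpha/2}]$;
- the *recentered* interval, which is the percentile interval translated by $\widehat g-q^*_{1/2}$.

With $z$ the standard normal $(1-\alpha/2)$-quantile, define
$$\mathcal C(x)=\mathbb P\big(|\mathcal N(0,1)|\le z/\sqrt x\big),\qquad \mathcal C(0)=1 .$$
Thus $\mathcal C$ is decreasing and $\mathcal C(1)=1-\alpha$.

## 3 Asymptotic Theory for the Pooled Bootstrap

### 3.1 Least Squares as a Projection

Let $u_t=F(t)^{-1}\epsilon_t$. Then $u_t=Q(t)w_t$ with orthogonal matrices $Q(s)=F(s)^{-1}H_0(s)$. Put $v_{t,0}=1$ and $v_{t,k}=u_{t-k}$ for $k\ge1$. Stability gives
$$X_t=\sum_{k\ge0}C_k(t)v_{t,k}$$
with geometrically decaying $C_k(s)$. To first order, the estimators depend on the data through
$$\xi_{N,k}(s)=\frac1{\sqrt N}\sum_{t\equiv s}u_tv_{t,k}',\qquad \eta_N(s)=\frac1{\sqrt N}\sum_{t\equiv s}(u_tu_t'-I_m).$$

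Consider the Hilbert space of square-summable arrays $x=(x_k(s))$ of the same shape as $\xi_N$, with inner product $\langle x,\tilde x\rangle=\sum_{k,s}tr\{x_k(s)'\tilde x_k(s)\}$. For $\dot B=(\dot B(s))\in\mathcal R$ and an array $x$, define
$$(D\dot B)_k(s)=F(s)^{-1}\dot B(s)C_k(s),\qquad (Wx)_k(s)=F(s)'F(s)x_k(s),\qquad (\Pi x)_k(s)=\frac1S\sum_{j=1}^Sx_k(j).$$
Primes on operators denote adjoints. Let
$$\mathcal L=D\mathcal R,\qquad J=(D'WD)^{-1}D'W,\qquad P=DJ .$$
The operator $\Pi$ is the orthogonal projection that averages over seasons. The operator $P$ is a projection onto $\mathcal L$, in general oblique. The range of $J'$ and of $P'$ is $W\mathcal L$, and the range of $I-P'$ is $\mathcal L^\perp$.

The array $\xi_N$ is not square-summable. It is only ever paired with geometrically decaying arrays, and these pairings converge in $L^2$.

Define the linear map
$$\mathcal G(\xi,\eta)=\Big(J\xi,\ \big(vech\{F(s)\eta(s)F(s)'\}\big)_{s=1,\dots,S}\Big).$$
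Let $V^{[j]}$ be the limiting covariance matrix of $\mathcal G\big(\xi_N(\cdot+j),\eta_N(\cdot+j)\big)$, in which the season labels are shifted by $j$. Put
$$V=V^{[0]},\qquad V^\circ=\frac1S\sum_{j=0}^{S-1}V^{[j]} .$$

For fixed $b$, let $\lambda_b(k,s)$ be the long-run fraction of dates $t\equiv s$ for which $t$ and $t-k$ lie in the same bootstrap block. For growing blocks, set $\lambda_b\equiv1$. Let $\Lambda_b$ multiply $x_k(s)$ by $\lambda_b(k,s)$, and define
$$\Delta_N=J\Lambda_b\Pi(I-P)\xi_N . \tag{1}$$

### 3.2 The Limit and Its Consequences

**Theorem 3.1** (Limit of the Pooled Bootstrap). *Let Assumption 2.1 hold. Suppose that blocks grow, or that $b\ge1$ is fixed and the noise is strong.*

*(a) We have $\sqrt N(\widehat\theta-\theta)=\mathcal G(\xi_N,\eta_N)+o_p(1)$. This vector and $\Delta_N$ are jointly asymptotically normal with mean zero.*

*(b) The conditional law of*
$$\sqrt N(\widehat\theta^*-\widehat\theta)-(\Delta_N',0')'$$
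*given the data converges weakly, in probability, to $\mathcal N(0,V^\circ)$.*

Formula (1) is read from right to left. The array $(I-P)\xi_N$ approximates the scaled seasonal means and autocovariances of the standardized residuals. The normal equations say that $J(I-P)=0$. Pooling inserts $\Pi$ between these two factors, and the product need no longer vanish.

We call the bootstrap *consistent* if the conditional law of $\sqrt N(\widehat\theta^*-\widehat\theta)$ converges weakly, in probability, to $\mathcal N(0,V)$. The convergence in Kolmogorov distance asserted by DJ implies this property.

For a scalar $g$, put $\omega=\nabla g'V\nabla g$ and $\omega^\circ=\nabla g'V^\circ\nabla g$. Let $\omega_\pm$ be the asymptotic variance of $\sqrt N(\widehat g-g(\theta))\pm\nabla_\beta g'\Delta_N$. We assume $\omega>0$ throughout.

**Corollary 3.1** (Asymptotic Coverage). *Under the conditions of Theorem 3.1, the pooled bootstrap is consistent if and only if $\Delta_N=o_p(1)$ and $V^\circ=V$. The coverage probabilities of the percentile, Hall's and the recentered interval converge to*
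$$\mathcal C(\omega_+/\omega^\circ),\qquad\mathcal C(\omega_-/\omega^\circ),\qquad\mathcal C(\omega/\omega^\circ),$$
*respectively.*

**Theorem 3.2** (Range of Validity). *Suppose that the noise is strong and blocks grow. The pooled bootstrap is consistent for $\widehat\beta$ if and only if $\Pi W\mathcal L\subset W\mathcal L$. For the unrestricted PVAR($p$), this holds if and only if*
$$F(s)^{-1}A_i(s)F(s-i)\ \text{ does not depend on }s,\qquad i=1,\dots,p .$$

In the unrestricted model, consistency thus requires that $F(t)^{-1}(y_t-\mathbb Ey_t)$ follow a VAR with constant coefficients. The simplest counterexample is a stable univariate Gaussian model with $S=2$, $p=1$, $F(s)=1$ and $A_1(1)\ne A_1(2)$.

**Remark 3.1** (Relationship to DJ). The proof in Appendix D of DJ replaces residuals by innovations and treats the resampled innovation products as asymptotically centered. For the pooled scheme with growing blocks, the first step omits $-J\Pi P\xi_N$ and the second omits $J\Pi\xi_N$; see Lemmas A.2 and A.3 below. The two terms cancel when $S=1$, but not in general.

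## 4 Sharp Coverage Bounds

### 4.1 The Worst Case

Let $\kappa\ge1$ satisfy
$$\frac{\max_s\lambda_{\max}(\Sigma(s))}{\min_s\lambda_{\min}(\Sigma(s))}\le\kappa, \tag{2}$$
and define
$$\tau(\kappa)=\frac14+\Big(1+\frac{\kappa-1}{4\sqrt\kappa}\Big)^2 .$$

**Theorem 4.1** (Sharp Coverage Bounds). *Suppose that the noise is strong, blocks grow and (2) holds. The following statements apply both to the percentile interval and to Hall's interval.*

*(a) If $g$ depends on $\beta$ only, or if $w_t$ is Gaussian, the asymptotic coverage is at least $\mathcal C(\tau(\kappa))$. If also $W\mathcal L=\mathcal L$, it is at least $\mathcal C(5/4)$.*

*(b) Suppose that the intercepts are unrestricted and $g$ does not depend on them, or that all third moments of $w_t$ vanish. Then the asymptotic coverage is at least*
$$\mathcal C\big(\max\{S,\tau(\kappa)\}\big).$$

*(c) Let $F$ be the symmetric root or the Cholesky factor. For every $S\ge2$ and $\kappa\ge1$, the bound $\mathcal C(\tau(\kappa))$ is attained by a one-step impulse response in a restricted trivariate Gaussian PVAR(1) with free intercepts. The bound in (b) is the infimum over all models satisfying its conditions, even if $g$ is required to be an impulse response and the intercepts are required to be free.*

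Table 1 evaluates the bounds. Since the noise may be i.i.d. under Assumption 2.1, no larger guarantee is possible under weak white noise either.

| | $\kappa=1$ | $\kappa=4$ | $\kappa=25$ | $\kappa=100$ |
|---|---|---|---|---|
| Reduced-form $g$, or Gaussian shocks | 0.859 | 0.739 | 0.534 | 0.361 |
| Part (b), $S=4$ | 0.589 | 0.589 | 0.534 | 0.361 |
| Part (b), $S=12$ | 0.365 | 0.365 | 0.365 | 0.361 |

*Table 1: Worst-case asymptotic coverage of nominal 90% intervals.*

**Remark 4.1** (Role of the Restrictions). We have $WD\dot B=D(\Sigma\dot B)$ whenever $(\Sigma(s)\dot B(s))_s\in\mathcal R$. Hence $W\mathcal L=\mathcal L$ in unrestricted PVARs, also with season-specific orders. There the random center causes an inconsistency of limited size. Large distortions from this source require that least squares differ from generalized least squares, as it can under restrictions across seasons.

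### 4.2 A Common Slope with Seasonal Variances

The extremal model in Theorem 4.1 uses a specially chosen restriction. The next result shows that a standard restriction is enough to destroy coverage, and that short blocks do not help.

**Theorem 4.2** (No Uniform Guarantee). *Let $S\ge3$ and consider*
$$y_t=\nu(t)+\phi y_{t-1}+\sigma_tw_t,$$
*with free intercepts, i.i.d. standard normal $w_t$ and $F(s)=\sigma_s$. Suppose that $\phi=0$, $\nu(s)=0$, $\sigma_1=\dots=\sigma_{S-1}=1$ and $\sigma_S=\varepsilon<1/(4S^2)$. For every sequence of block lengths with $2\le b=o(N)$, both the percentile interval and Hall's interval for $\phi$ satisfy*
$$\limsup_{N\to\infty}\ \mathbb P(\text{coverage})\le\mathcal C\Big(\big(\tfrac1{2S^2\varepsilon}-2\big)^2\Big).$$
*The right-hand side tends to zero as $\varepsilon\to0$.*

Because the intercepts are free, the residuals already have mean zero in every season. The failure is therefore not due to uncentered residuals. Formula (D.1) gives the exact limits for growing blocks and any $\varepsilon$, including the figures in the introduction. Under milder heteroscedasticity, the percentile interval can also overcover.

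### 4.3 What Recentering Can and Cannot Repair

**Theorem 4.3** (Recentering and Standardization). *Let the conditions of Theorem 3.1 hold.*

*(a) We have $V^\circ\succeq V/S$. Hence the recentered interval has asymptotic coverage at least $\mathcal C(S)$.*

*(b) If $F(s)=H_0(s)$ for all $s$ at the true parameter, then $V^\circ=V$, and the recentered interval has asymptotic coverage $1-\alpha$.*

*(c) Consider the unrestricted bivariate PVAR(1) and the recursive impact response $g=\Sigma_{11}(1)^{1/2}$. For every standardization rule, there are models with i.i.d. shocks and $\Sigma(s)=I_2$ in which all three intervals have asymptotic coverage arbitrarily close to $\mathcal C(S)$. This holds for growing blocks and for every fixed $b\ge1$.*

*(d) For the symmetric root, the conclusion of (c) also holds with every $H_0(s)$ lower triangular, if the requirement $\Sigma(s)=I_2$ is dropped.*

Standardized innovations have the same covariance matrix in all seasons, but they are still rotated by $Q(s)$. Their fourth moments can therefore differ across seasons. Part (d) shows that this matters even when a recursive identification scheme is correct, and the case $b=1$ contradicts Corollary 5.1 of DJ for the pooled scheme. Part (b) gives a valid pooled procedure: standardize by the correctly identified impact matrices, and recenter.

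## 5 Conclusion

Pooling standardized residuals across seasons has a first-order cost. Under i.i.d. shocks, with free intercepts and growing blocks, its worst case for impulse responses is determined exactly by the number of seasons and by the condition number in (2). Recentering removes the dependence on the condition number. Removing the dependence on the number of seasons requires information on the shocks beyond the reduced-form parameters, such as a correct full identification.

All results are asymptotic, with $S$ fixed. They do not quantify the distortion in the particular application of DJ, and we have not treated fixed block lengths under weak white noise.

## A Proof of Theorem 3.1

The truncation argument follows the pattern of Brüggemann et al. (2016) and DJ, but we keep track of all centering terms.

We work on the joint probability space of $\{w_t\}$ and the starting points. Stochastic orders refer to this space, and $\mathbb E^*$ is expectation given $\{w_t\}$. By Markov's inequality, an $o_p(1)$ term is also conditionally negligible in probability. The symbol $\lesssim$ hides constants that do not depend on $N$, $b$ or $k$, unless $k$ is declared fixed.

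We use three published results for a centered, strictly stationary, $\alpha$-mixing sequence $\{Z_n\}$.

- For $r>2$, $|Cov(Z_0,Z_h)|\le12\,\alpha(h)^{1-2/r}\|Z_0\|_r\|Z_h\|_r$. This holds for any two variables separated by a gap $h$ (Davydov 1968).
- If $Z_0\in L^r$ and $\sum_h\alpha(h)^{1-2/r}<\infty$ for some $r>2$, the normalized sums have convergent variance and the corresponding, possibly degenerate, normal limit (Ibragimov 1962).
- If $Z_0\in L^{4+\delta}$ and $\sum_h h\,\alpha(h)^{\delta/(4+\delta)}<\infty$, then $\mathbb E(Z_1+\dots+Z_n)^4=O(n^2)$ (Yokoyama 1980).

Let $Z_t$ be an entry of $u_tv_{t,k}'$, or an entry of $u_tu_t'-I_m$, in which case we put $k=0$. These variables are centered and bounded in $L^{4+\delta}$. Assumption 2.1 implies the summability conditions above with $r=4+\delta$. Hence, for deterministic weights $c_t$,
$$\mathbb E\Big(\sum_tc_tZ_t\Big)^2\lesssim(1+k)\sum_tc_t^2 . \tag{A.1}$$
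For fixed $k$, any season $s$ and any interval $\mathcal I$ of dates, we also have
$$\mathbb E\Big(\sum_{t\in\mathcal I,\,t\equiv s}Z_t\Big)^4\lesssim|\mathcal I|^2 . \tag{A.2}$$

**Step 1: The original sample.** By the ergodic theorem,
$$\frac1N\sum_{t\equiv s}X_tX_t'\to\Gamma(s)=\sum_kC_k(s)C_k(s)' .$$
This matrix is positive definite because the innovations are non-singular. For $\dot B,\ddot B\in\mathcal R$, the definitions give
$$\langle D\dot B,WD\ddot B\rangle=\sum_str\{\dot B(s)\Gamma(s)\ddot B(s)'\},\qquad \langle WD\dot B,\xi_N\rangle=\frac1{\sqrt N}\sum_t\epsilon_t'\dot B(t)X_t .$$
The normal equations therefore yield $\sqrt N(\widehat\beta-\beta)=J\xi_N+o_p(1)$. Moreover, $\sum_{t\equiv s}(\widehat\epsilon_t\widehat\epsilon_t'-\epsilon_t\epsilon_t')=O_p(1)$, so
$$\sqrt N\big(\widehat\Sigma(s)-\Sigma(s)\big)=F(s)\eta_N(s)F(s)'+o_p(1). \tag{A.3}$$

For each $K$, the vector $\Xi_N=\big((\xi_{N,k})_{k\le K},\eta_N\big)$ is asymptotically normal by Ibragimov's theorem, applied to annual vectors. Let $\Omega_K^{[j]}$ be its limiting covariance matrix after shifting the season labels by $j$, and let $\Omega_K^\circ$ be the average over $j$. By (A.1), the lags beyond $K$ contribute an $L^2$ error to any pairing with a geometrically decaying array that tends to zero as $K\to\infty$, uniformly in $N$. This proves (a) and the existence of the $V^{[j]}$.

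**Step 2: The bootstrap sample.** Write $u_t^*=\widehat u_{\iota(t)}$, where $\iota$ is the random index map, and put $u_t^\circ=u_{\iota(t)}$. Define $v^*_{t,k},\xi^*,\eta^*$ from $u^*$, and $v^\circ_{t,k},\xi^\circ,\eta^\circ$ from $u^\circ$, as in Section 3.1. At lag $k$, the sums run over $k<t\le T$.

Lemmas A.2 and A.3 below give, for each fixed $k$,
$$\xi_k^*=(\xi_k^\circ-\mathbb E^*\xi_k^\circ)+\big(\Lambda_b\Pi(I-P)\xi_N\big)_k+o_p(1),\qquad \eta^*=\eta^\circ-\mathbb E^*\eta^\circ+o_p(1). \tag{A.4}$$
They also give, for every $\rho<1$ and $\varepsilon>0$,
$$\lim_{K\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\sum_{k>K}\rho^k|\xi_k^*|>\varepsilon\Big)=0 . \tag{A.5}$$

Let $\widehat C_k(s)$ be the coefficients $C_k(s)$ of the fitted model. They converge in probability to $C_k(s)$. The powers of the annual companion matrix decay geometrically, uniformly near $\beta$. Hence there is $\rho<1$ such that, with probability tending to one, $|\widehat C_k(s)|\lesssim\rho^k$ for all $k$ and
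$$X_t^*=\sum_{k<t}\widehat C_k(t)v_{t,k}^*+\widetilde X_t,\qquad \sup_t\rho^{-t}|\widetilde X_t|=O_p(1).$$
Here $\widetilde X_t$ is the effect of the pre-sample values. By (A.7) below, $\sum_t\rho^t|u_t^*|=O_p(1)$. Together with (A.4) and (A.5), this gives
$$\frac1{\sqrt N}\sum_{t\equiv s}\widehat F(s)u_t^*X_t^{*\prime}=F(s)\sum_k\xi_k^*(s)C_k(s)'+o_p(1).$$

Since $\xi_k^*$ and $\eta^*$ are $O_p(1)$, the averages $N^{-1}\sum_{t\equiv s}v_{t,k}^*v_{t,k'}^{*\prime}$ converge to the identity if $k=k'$ and to zero otherwise. They are bounded, uniformly in $k$ and $k'$, by a constant times $1+N^{-1}\sum_t|u_t^*|^2=O_p(1)$. Thus $N^{-1}\sum_{t\equiv s}X_t^*X_t^{*\prime}\to\Gamma(s)$ in probability.

The algebra of Step 1 now applies to the bootstrap sample and gives
$$\sqrt N(\widehat\theta^*-\widehat\theta)=\mathcal G(\xi^*,\eta^*)+o_p(1). \tag{A.6}$$

**Step 3: The limit.** Truncate (A.6) and $\Delta_N$ at lag $K$. By (A.4) and Lemma A.2, their difference is conditionally asymptotically normal with mean zero. Its covariance matrix is the image of $\Omega_K^\circ$ under the truncated map $\mathcal G$, and it tends to $V^\circ$ as $K\to\infty$. By (A.1) and (A.5), the truncation errors vanish in probability as first $N\to\infty$ and then $K\to\infty$. This proves (b). $\square$

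For the lemmas, put $\zeta_t=(u_t',X_t')'$. The white noise property gives
$$\mathbb E\zeta_jv_{j,k}'=\binom{0}{C_k(j)},\qquad \mathbb E\zeta_ju_j'=\binom{I_m}{0},\qquad \mathbb Eu_j\zeta_{j-k}'=0\quad(k\ge1).$$
At lag $k$, call a date $t>k$ *internal* if $t$ and $t-k$ lie in the same block, and *crossing* otherwise. Each block has at most $k$ crossing dates. At internal dates, $\iota(t-k)=\iota(t)-k$.

**Lemma A.1** (Resampled Averages). *Under the conditions of Theorem 3.1, for fixed $k$ and seasons $s,j$, the following limits hold in probability:*
$$\frac1N\sum_{t\equiv s}\mathbf 1\{\iota(t)\equiv j\}\,\zeta_{\iota(t)}v_{t,k}^{\circ\prime}\to\frac{\lambda_b(k,s)}S\,\mathbb E\zeta_jv_{j,k}',$$
$$\frac1N\sum_{t\equiv s}\mathbf 1\{\iota(t)\equiv j\}\,\zeta_{\iota(t)}u_t^{\circ\prime}\to\frac1S\,\mathbb E\zeta_ju_j',$$
$$\frac1N\sum_{t\equiv s}\mathbf 1\{\iota(t-k)\equiv j\}\,u_t^\circ\zeta_{\iota(t-k)}'\to0\qquad(k\ge1).$$

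*Proof.* Suppose first that blocks grow. Crossing dates contribute $O(k/b)$ in $L^1$. Up to this error, each average has the form $N^{-1}\sum_{t\equiv s}G_{\iota(t)}$, where $G_t$ is an integrable function of the season of $t$ and of $(w_r)_{r\le t}$.

Given $U_i$, the terms from a complete block $i$ run through $b/S+O(1)$ consecutive years of a single season $j_i$. By the $L^1$ ergodic theorem, their sum is $(b/S)\mathbb EG_{j_i}+o(b)$ in $L^1$, uniformly in $i$ and $U_i$. The seasons $j_i$ are independent and uniform up to $O(1/N)$, and $l\to\infty$. The last block contributes $O(b/N)$. Hence the limit is $S^{-1}\sum_j\mathbb EG_j$, as claimed.

Now let $b$ be fixed. Construct a *comparison process* by concatenating independent copies of $(\zeta_j,\dots,\zeta_{j+b-1})$, together with their season labels, where $j$ is uniform on $\{1,\dots,S\}$. By the ergodic theorem, all conditional moments of order at most eight of finitely many resampled values, multiplied by season indicators, converge almost surely to those of the comparison process.

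Given the data, the summands are finitely dependent and their joint laws are periodic in $t$. By Chebyshev's inequality, each average converges to its long-run mean under the comparison process. In that process, crossing terms have mean zero, by independence of the blocks and $\mathbb Eu_t=0$. Internal dates have frequency $\lambda_b(k,s)$, and the resampled season is uniform. This gives the three limits. $\square$

**Lemma A.2** (Resampled Innovations). *Under the conditions of Theorem 3.1:*

*(i) $\mathbb E|\xi_k^\circ(s)|\lesssim1+k$.*

*(ii) For fixed $k$, $\mathbb E^*\xi_k^\circ=(\Lambda_b\Pi\xi_N)_k+o_p(1)$ and $\mathbb E^*\eta^\circ=\Pi\eta_N+o_p(1)$.*

*(iii) For fixed $K$, let $\Xi^\circ=((\xi_k^\circ)_{k\le K},\eta^\circ)$. The conditional law of $\Xi^\circ-\mathbb E^*\Xi^\circ$ converges weakly, in probability, to $\mathcal N(0,\Omega_K^\circ)$.*

*Proof.* We treat crossing and internal dates separately.

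*Crossing dates.* Write $u_t^\circ=\widetilde u_t+\bar u_t$ with $\bar u_t=\mathbb E^*u_t^\circ$. This is an average of $n_b$ uncorrelated vectors, so $\|\bar u_t\|_2\lesssim N^{-1/2}$. There are at most $kl$ crossing dates. The products containing a factor $\bar u$ therefore contribute $O(kl/N)=O(k/b)$ to $\xi_k^\circ$ in $L^1$.

Group the remaining products $\widetilde u_t\widetilde u_{t-k}'$ by the block of $t$. The groups are martingale differences with respect to $\sigma(\{w_t\},U_1,\dots,U_i)$, and each has $L^2$ norm $O(k)$. They contribute $O(k\sqrt{l/N})=O(k/\sqrt b)$.

The crossing part of $\xi_k^\circ$ thus has $L^1$ norm $O(k/\sqrt b)$. Its conditional mean is $N^{-1/2}\sum\bar u_t\bar u_{t-k}'$, which has $L^1$ norm $O(N^{-1/2})$.

*Internal dates.* For one coordinate, let $Y_i=\sum Z_{\iota(t)}$, summed over the internal dates $t\equiv s$ of block $i$. The $Y_i$ are conditionally independent, and $\mathbb EY_i^2\lesssim(1+k)b$ by (A.1). Further,
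$$\mathbb E^*\sum_iY_i=\sum_{r=1}^Tc_rZ_r,\qquad 0\le c_r\le N/n_b,$$
with deterministic weights. By (A.1), $\mathbb E(\sum_iY_i)^2\lesssim(1+k)N$. This proves (i).

For $b\le r\le n_b$, the weight $c_r$ equals the number of internal dates in season $s$ divided by $n_b$. For fixed $k$, this tends to $\lambda_b(k,s)/S$. Only $O(b)$ dates $r$ lie outside this range, so $\sum_r(c_r-\lambda_b(k,s)/S)^2=o(N)$. Another application of (A.1) proves (ii).

*Proof of (iii) for growing blocks.* The crossing parts are negligible. Let $Y_i$ now be the vector of internal sums for all coordinates of $\Xi^\circ$, and write $Y_i(x)$ for its value when $U_i=x$. The last block can be dropped, since $\mathbb E|Y_l|^2=O(b)$. By (A.2),
$$N^{-2}\sum_i\mathbb E|Y_i|^4\lesssim b/N\to0,$$
which gives the conditional Lyapunov condition in probability.

It remains to find the covariance. A block starting at $x$ shifts the seasons by $j\equiv x-1-(i-1)b$. By periodic stationarity, $(S/b)\,\mathbb EY_i(x)Y_i(x)'-\Omega_K^{[j]}\to0$, uniformly in $i$ and $x$. Averaging over $x$ gives $(S/b)\,\mathbb EY_iY_i'\to\Omega_K^\circ$.

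By (A.2), the entries of $Y_i(x)Y_i(x)'/b$ are bounded in $L^2$. Truncating them at level $M$ causes an $L^1$ error of $O(1/M)$. The truncated entries depend only on $w_x,\dots,w_{x+b-1}$, so by the mixing inequality their average over $x$ has variance $O(M^2b/N)$. Letting $N\to\infty$ and then $M\to\infty$ gives
$$(S/b)\,\mathbb E^*Y_iY_i'\to\Omega_K^\circ\quad\text{in }L^1,\text{ uniformly in }i .$$
Finally, $\mathbb E^*Y_i$ is a weighted sum with weights at most $b/n_b$. Hence $N^{-1}\sum_i\mathbb E|\mathbb E^*Y_i|^2\lesssim b/N$ by (A.1). Since $lb/(SN)\to1$, the conditional covariance matrix tends to $\Omega_K^\circ$. Lyapunov's theorem applies.

*Proof of (iii) for fixed $b$.* Given the data, the summands are finitely dependent, with almost surely bounded conditional fourth moments. The covariance matrix of their normalized sum tends to the long-run covariance under the comparison process of Lemma A.1. The central limit theorem for finitely dependent arrays (Orey 1958) gives a normal limit with that covariance.

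In the comparison process, the standardized innovations are independent given their season labels, with mean zero and covariance $I_m$. The summands are therefore martingale differences. Their contemporaneous covariances depend only on the season label of the current innovation, which is uniform. The long-run covariance is thus $\Omega_K^\circ$. $\square$

**Lemma A.3** (Resampled Residuals). *Under the conditions of Theorem 3.1, $\sup_k|\xi_k^*-\xi_k^\circ|=O_p(1)$. For fixed $k$,*
$$\xi_k^*-\xi_k^\circ=-(\Lambda_b\Pi P\xi_N)_k+o_p(1),\qquad \eta^*-\eta^\circ=-\Pi\eta_N+o_p(1).$$

*Proof.* Put $G_N(j)=\sqrt N(\widehat F(j)^{-1}F(j)-I_m)$ and
$$M_N(j)=\Big(G_N(j),\ -\widehat F(j)^{-1}\sqrt N\big(\widehat B(j)-B(j)\big)\Big).$$
By Step 1, these matrices are $O_p(1)$. We have exactly
$$u_t^*=u_t^\circ+N^{-1/2}M_N(\iota(t))\,\zeta_{\iota(t)} . \tag{A.7}$$
Insert this into $\xi_k^*$. The uniform bound follows from the Cauchy–Schwarz inequality and $N^{-1}\sum_t|\zeta_{\iota(t)}|^2=O_p(1)$.

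The terms quadratic in $M_N$ are $O_p(N^{-1/2})$. For the linear terms, Lemma A.1 gives
$$\xi_k^*(s)-\xi_k^\circ(s)=-\frac{\lambda_b(k,s)}S\sum_jF(j)^{-1}\sqrt N\big(\widehat B(j)-B(j)\big)C_k(j)+o_p(1).$$
By Step 1, the right-hand side is $-(\Lambda_b\Pi DJ\xi_N)_k(s)+o_p(1)$. In the same way,
$$\eta^*(s)-\eta^\circ(s)=\frac1S\sum_j\big(G_N(j)+G_N(j)'\big)+o_p(1).$$
Expanding $\widehat F(j)^{-1}\widehat\Sigma(j)\widehat F(j)^{-1\prime}=I_m$ by means of (A.3) gives $G_N(j)+G_N(j)'=-\eta_N(j)+o_p(1)$. $\square$

## B Proofs of Corollary 3.1 and Theorem 3.2

**Proof of Corollary 3.1.** By Theorem 3.1, consistency is equivalent to the convergence of $\mathcal N((\Delta_N',0')',V^\circ)$ to $\mathcal N(0,V)$ in probability. Normal laws converge if and only if their means and covariance matrices do. This gives the first claim.

Since each $V^{[j]}$ is positive semidefinite, $\omega^\circ\ge\omega/S>0$. The delta method and Theorem 3.1 give, for $0<\alpha'<1$,
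$$\sqrt N(q_{\alpha'}^*-\widehat g)=\nabla_\beta g'\Delta_N+\sqrt{\omega^\circ}\,z_{\alpha'}+o_p(1),$$
where $z_{\alpha'}$ is the standard normal quantile. Up to $o_p(N^{-1/2})$, all three intervals therefore have half-length $z\sqrt{\omega^\circ/N}$. Their centers are $\widehat g+N^{-1/2}\nabla_\beta g'\Delta_N$, $\widehat g-N^{-1/2}\nabla_\beta g'\Delta_N$ and $\widehat g$. The coverage formulas follow from Theorem 3.1(a). $\square$

**Proof of Theorem 3.2.** Under strong white noise, the entries of $\xi_N$ are uncorrelated with unit variance. The same holds after shifting the seasons. Hence the $\beta$-blocks of $V$ and $V^\circ$ both equal $JJ'$.

Consistency for $\widehat\beta$ is then equivalent to $J\Pi(I-P)=0$, that is, to $(I-P')\Pi J'=0$. The range of $J'$ and the kernel of $I-P'$ both equal $W\mathcal L$. This proves the first claim.

In the unrestricted model, let $\mathcal V_s$ be the row space of $(C_0(s),C_1(s),\dots)$. Then $\mathcal L$ consists of all arrays whose rows in season $s$ belong to $\mathcal V_s$, and $W\mathcal L=\mathcal L$. Averaging an array supported on a single season shows that $\Pi\mathcal L\subset\mathcal L$ if and only if all $\mathcal V_s$ coincide.

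Write
$$F(t)^{-1}(y_t-\mathbb Ey_t)=\sum_{k\ge0}\Psi_k(t)u_{t-k},\qquad\Psi_0=I_m .$$
The space $\mathcal V_s$ is spanned by $(1,0,0,\dots)$ and the rows of
$$\big(0,\dots,0,I_m,\Psi_1(s-i),\Psi_2(s-i),\dots\big),\qquad i=1,\dots,p,$$
where $I_m$ stands at lag $i$. If the $\Psi_k(s)$ do not depend on $s$, neither does $\mathcal V_s$.

Conversely, the elements of $\mathcal V_s$ that vanish at lags $0,\dots,p-1$ are exactly the combinations of the rows with $i=p$. Each such element is determined by its entry at lag $p$. Equality of the $\mathcal V_s$ therefore forces $\Psi_k(s-p)$ to be constant in $s$.

Finally, put $\widetilde A_i(s)=F(s)^{-1}A_i(s)F(s-i)$. The recursion
$$\Psi_k(s)=\sum_{i=1}^{\min\{k,p\}}\widetilde A_i(s)\Psi_{k-i}(s-i)$$
shows by induction that the $\Psi_k$ are constant in $s$ if and only if the $\widetilde A_i$ are. $\square$

## C Proof of Theorem 4.1

**Parts (a) and (b).** Define
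$$a=J'\nabla_\beta g\in W\mathcal L,\qquad d=(I-P')\Pi a\in\mathcal L^\perp .$$
By Theorem 3.1, $\sqrt N(\widehat g-g(\theta))$ equals $\langle a,\xi_N\rangle$ plus a linear function of $\eta_N$, up to $o_p(1)$. Also $\nabla_\beta g'\Delta_N=\langle d,\xi_N\rangle$. Let $\omega_\sigma$ be the variance of the linear function of $\eta_N$, and let $\omega_\sigma^\circ\ge\omega_\sigma/S$ be its average over the seasonal shifts.

Under strong white noise, $\eta_N$ is uncorrelated with $\xi_{N,k}$ for $k\ge1$. It is uncorrelated with $\xi_{N,0}$ if the third moments vanish. If the intercepts are free, $\mathcal L$ contains all arrays supported at lag zero, so $d_0=0$. If also $g$ does not depend on the intercepts, then $\langle a,D\dot B\rangle=\nabla_\beta g'\dot B=0$ for all intercept directions $\dot B$, so $a_0=0$. In every case covered by (a) and (b), we obtain
$$\omega_\pm=\|a\pm d\|^2+\omega_\sigma,\qquad\omega^\circ=\|a\|^2+\omega_\sigma^\circ .$$

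Lemma C.1 gives $\omega_\pm/\omega^\circ\le\max\{\tau(\kappa),S\}$. Under the conditions of (a), $\omega_\sigma^\circ=\omega_\sigma$: either both vanish, or the $u_t$ are i.i.d. standard normal. The ratio is then at most $\tau(\kappa)$, and at most $5/4$ if $W\mathcal L=\mathcal L$. Corollary 3.1 completes the proof of (a) and (b).

**Part (c).** Take $m=3$ and a real number $c$ with $|c|=(\kappa-1)/(2\sqrt\kappa)$. Put
$$\pi(s)=\big(0,\cos(2\pi s/S),\sin(2\pi s/S)\big)',\qquad f(s)=\frac{e_1+\pi(s)}{\sqrt2},\qquad h(s)=\frac{e_1-\pi(s)}{\sqrt2}.$$
The vectors $f(s)$ and $h(s)$ are orthonormal, and $\sum_s\pi(s)=0$.

Complete $f(s),h(s)$ to an orthonormal basis. Let $M(s)$ be the matrix that is represented in this basis by
$$\begin{pmatrix}1+2c^2&-c&0\\-c&1&0\\0&0&1\end{pmatrix}.$$
With $\varkappa=\sqrt{1+c^2}$, its extreme eigenvalues are $\varkappa(\varkappa\pm|c|)$. Their ratio is $(\varkappa+|c|)^2=\kappa$.

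Choose $F(s)$ with $F(s)'F(s)=M(s)$, either symmetric positive definite or lower triangular with positive diagonal, according to the rule. Set $H_0(s)=F(s)$. Then $\Sigma(s)=F(s)F(s)'$ has the same eigenvalues as $M(s)$, so (2) holds.

Consider the Gaussian PVAR(1) with free intercepts and the restriction
$$A_1(s)=\gamma\,G(s),\qquad G(s)=F(s)\big(f(s)+c\,h(s)\big)e_1'F(s-1)^{-1}.$$
The $G(s)$ are fixed numerical matrices. Let the true intercepts and $\gamma$ be zero. Take for $g$ an entry of the one-step response $A_1(1)$ at which $G(1)$ is non-zero.

Let $\mathbf f$ and $\mathbf h$ be the orthonormal arrays supported at lag one, with entries $f(s)e_1'/\sqrt S$ and $h(s)e_1'/\sqrt S$. Then $\mathcal L$ is spanned by the lag-zero arrays and $x=\mathbf f+c\mathbf h$. Direct calculation gives
$$Wx=(1+c^2)\mathbf f,\qquad\Pi\mathbf f=\tfrac12(\mathbf f+\mathbf h),\qquad P'\mathbf f=\mathbf f,\qquad P'\mathbf h=c\,\mathbf f .$$
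After rescaling $g$, we have $a=\mathbf f$ and $d=(\mathbf h-c\mathbf f)/2$. Therefore
$$\frac{\omega_\pm}{\omega^\circ}=\Big(1\mp\frac c2\Big)^2+\frac14 .$$
This equals $\tau(\kappa)$ for the percentile interval if $c\le0$, and for Hall's interval if $c\ge0$.

The bound $\mathcal C(S)$ is approached by the models of Theorem 4.3(c), which have free intercepts and condition number one. The two constructions together prove that the bound in (b) is the infimum. $\square$

**Lemma C.1** (Displacement Inequality). *Let (2) hold, let $a\in W\mathcal L$, and put $d=(I-P')\Pi a$. Then*
$$\|a\pm d\|^2\le\tau(\kappa)\|a\|^2 .$$
*If $W\mathcal L=\mathcal L$, the constant can be replaced by $5/4$.*

*Proof.* Assume $\|a\|=1$ and put $v=\Pi a-a/2$. Since $2\Pi-I$ is an isometry, $\|v\|=1/2$. Since $P'a=a$, we have $d=(I-P')v$.

Decompose $d=d_1+d_2$ with $d_1\in W\mathcal L$ and $d_2\perp W\mathcal L$. Because $v-d=P'v\in W\mathcal L$, the vector $d_2$ is also the component of $v$ orthogonal to $W\mathcal L$. Hence $\|d_2\|\le1/2$.

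We next bound $d_1$. The spectrum of $W$ lies in an interval $[\mu,\kappa\mu]$, so $(\kappa\mu-W)(W-\mu)\succeq0$. For every $x$, this gives the Kantorovich inequality
$$(1+\kappa)\mu\langle x,Wx\rangle\ge\|Wx\|^2+\kappa\mu^2\|x\|^2\ge2\sqrt\kappa\,\mu\,\|x\|\,\|Wx\| .$$
The tangent of the angle between $x$ and $Wx$ is therefore at most $c_\kappa=(\kappa-1)/(2\sqrt\kappa)$.

Suppose $d_1\ne0$, and write $d_1=Wx$ with $x\in\mathcal L$. Split $x=x_1+x_2$, with $x_1$ parallel and $x_2$ orthogonal to $d_1$. Then $x_1\ne0$ and $\|x_2\|\le c_\kappa\|x_1\|$. Since $d\perp\mathcal L$, we have $\langle d_1,x\rangle=-\langle d_2,x\rangle$, and so
$$\|d_1\|\,\|x_1\|=|\langle d_2,x_2\rangle|\le c_\kappa\|d_2\|\,\|x_1\| .$$
Thus $\|d_1\|\le c_\kappa/2$, and
$$\|a\pm d\|^2=\|a\pm d_1\|^2+\|d_2\|^2\le(1+c_\kappa/2)^2+\tfrac14=\tau(\kappa).$$
If $W\mathcal L=\mathcal L$, then $d\perp W\mathcal L$, so $d_1=0$ and the bound is $5/4$. $\square$

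## D Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** The slope involves only lag one, so we identify arrays with vectors in $\mathbb R^S$. The slope direction in $\mathcal L$ and the array $a=J'\nabla_\beta g$ are
$$x(s)=\frac{\sigma_{s-1}}{\sigma_s},\qquad a(s)=\frac{\sigma_s\sigma_{s-1}}{\sum_j\sigma_j^2}.$$
On these arrays, $P'y=\langle x,y\rangle a$. By (1), the displacement is $\langle d,\xi_N\rangle$ with
$$d=(I-P')\Pi\Lambda_ba=\bar a_b\big(\mathbf 1-\langle x,\mathbf 1\rangle a\big),\qquad \bar a_b=\frac1S\sum_s\lambda_b(1,s)a(s).$$
Moreover, $\omega^\circ=\|a\|^2$ and $\omega_\pm=\|a\pm d\|^2$. Since $\bar a_b\sqrt S\le\|a\|$, the triangle inequality gives
$$\frac{\|a\pm d\|}{\|a\|}\ge\bar a_b\langle x,\mathbf 1\rangle-2 .$$

We have $\langle x,\mathbf 1\rangle\ge1/\varepsilon$. Because $S\ge3$, we also have $a(2)\ge1/S$.

For every $b\ge2$, $\lambda_b(1,2)\ge1/2$. Indeed, if $b$ divides $S$, no date in season 2 begins a block. Otherwise, $t$ and $t+S$ cannot both begin a block. Hence $\bar a_b\ge1/(2S^2)$.

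Corollary 3.1 now gives the stated bound for every fixed $b\ge2$ and for growing blocks. Every subsequence of an admissible sequence of block lengths has a further subsequence of one of these two types, which completes the proof. $\square$

For growing blocks and any $\varepsilon>0$, put $\ell=\bar a_b\langle x,\mathbf 1\rangle$ and $\psi=S\bar a_b^2/\|a\|^2$. Expanding $\|a\pm d\|^2$ gives
$$\frac{\omega_\pm}{\omega^\circ}=(1\mp\ell)^2\pm2(1\mp\ell)\psi+\psi . \tag{D.1}$$
For $S=4$ and $\varepsilon=0.05$, we have $\ell\approx3.856$ and $\psi\approx0.550$. The two ratios are approximately $5.56$ and $18.79$, so the 90% intervals have asymptotic coverage $0.51$ and $0.30$.

**Proof of Theorem 4.3.** Part (a) follows from $V^{[0]}=V$, $V^{[j]}\succeq0$ and Corollary 3.1.

In part (b), $u_t=w_t$ is strictly stationary. Shifting the season labels then changes the law of $(\xi_N,\eta_N)$ only through negligible boundary terms. Hence $V^{[j]}=V$ for all $j$, and Corollary 3.1 applies.

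For (c) and (d), let $\beta=0$ and let the $w_t$ be i.i.d. with independent components. Let $w_{2t}$ be standard normal. Let $w_{1t}$ have a symmetric three-point distribution with unit variance and $\mathbb Ew_{1t}^4=3+\chi$, where $\chi>0$ is arbitrary. For every unit vector $q$,
$$Var\big((q'w_t)^2\big)=2+\chi q_1^4 .$$

Both constructions have $\Sigma(1)=I_2$. Since $g$ does not depend on $\beta$, we have $\omega_\pm=\omega$. The linearization of $\sqrt N(\widehat g-g)$ is $\frac12f'\eta_N(1)f$, where $f=F(1)'e_1$ is a unit vector. With $q(s)=Q(s)'f$, we get
$$\frac\omega{\omega^\circ}=\frac{S\,\big(2+\chi q_1(1)^4\big)}{2S+\chi\sum_sq_1(s)^4}. \tag{D.2}$$

For (c), evaluate the rule at $\beta=0$ and $\Sigma(s)=I_2$. The resulting $F(s)$ are orthogonal. Choose orthogonal $Q(s)$ with $q(1)=e_1$ and $q(s)=e_2$ for $s\ne1$, and set $H_0(s)=F(s)Q(s)$. Then (D.2) equals $S(2+\chi)/(2S+\chi)$, which tends to $S$ as $\chi\to\infty$.

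For (d), let $H_0(1)=I_2$. For $s\ne1$, the polar decomposition $H_0(s)=F(s)Q(s)$ of
$$H_0(s)=\begin{pmatrix}1&0\\h&1\end{pmatrix}\qquad\text{has}\qquad Q(s)=\frac1{\sqrt{4+h^2}}\begin{pmatrix}2&-h\\h&2\end{pmatrix}.$$
Thus $q(1)=e_1$, and $q_1(s)^4=16/(4+h^2)^2$ for $s\ne1$. The ratio (D.2) tends to $S$ as $h$ and $\chi$ tend to infinity.

In both cases, Corollary 3.1 gives the claim for growing blocks and for every fixed $b\ge1$. $\square$
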